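\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathptmx}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Linear Convergence of the Projected Inertial BDCA
via the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Nguyen's convergence theorem for
the projected inertial boosted difference-of-convex algorithm (iBDCA) in
multi-period Value-at-Risk constrained portfolio optimization. The
theorem states that, under a no-ties condition, the iterates have finite
length and converge \(R\)-linearly to a critical point. Our proof uses one
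convexity inequality and the fact that a polytope has finitely many
faces. It needs neither the Kurdyka--\L{}ojasiewicz property nor any
localization of the iterates. It also shows that the no-ties condition
can be dropped, and it gives an explicit convergence factor, which is
attained in an example.
\end{abstract}

\section{Introduction}

Value-at-Risk (VaR) constraints make portfolio selection nonconvex and
nonsmooth. With finitely many return scenarios, VaR is a difference of
multiples of two Conditional Value-at-Risk (CVaR) functions, so the
problem can be treated by difference-of-convex (DC) programming
\cite{Wozabal2012,WHP2010}. The basic method is the DC algorithm (DCA)
\cite{TaoAn97}. Its boosted version (BDCA) adds a line search
\cite{AFV2018,AV2020} and was applied to a single-period VaR model by
Thormann et al.\ \cite{TVZ}. Recently, Nguyen \cite{Nguyen2026}
introduced a multi-period model and a projected inertial BDCA (iBDCA) for
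it. The main convergence result \cite[Theorem~4.2]{Nguyen2026} gives
finite length and \(R\)-linear convergence to a critical point, provided
that some accumulation point satisfies a no-ties condition. This
condition makes the subtracted function affine near that point.

The proof in \cite{Nguyen2026}, which is the only one we know of, follows
the Kurdyka--\L{}ojasiewicz (KL) approach \cite{ABS2013}. It first shows
that the steps vanish and that accumulation points are critical. It then
obtains the KL exponent \(1/2\) from \cite{LiPong2018}, derives a
relative-error estimate, and keeps the iterates in a small ball by
induction. Related analyses of DCA appear in \cite{LHP2018,Niu2022}. For
other DC methods, linear convergence is already known without smoothness
of the subtracted function. Liu et al.\ \cite{LPT2019} obtain it from the
KL property of a potential involving the conjugate of that function. Dong
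and Tao \cite{DongTao2021} and Tao and Li \cite{TaoLi2023} treat
subtracted functions that are finite maxima, under error-bound and
isocost conditions modelled on those of Luo and Tseng
\cite{LuoTseng1993}. Each of these routes rests on a regularity property
that has to be established separately.

We show that no such property is needed for iBDCA. The subdifferential of
the subtracted function takes finitely many values. Hence, after finitely
many iterations, the subgradient in use is also a subgradient at
infinitely many later iterates. The inequality that proves descent then
applies at these later iterates too, and it bounds the distance from the
current objective value to the limiting one. Geometric decay of the steps
follows before any accumulation point has been considered. We thus obtain
Nguyen's theorem without the no-ties condition, which can fail under
bootstrap sampling, as noted in \cite{Nguyen2026}.

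The ingredients are classical. Finiteness of the polyhedral structure is
what Pham Dinh and Le Thi \cite{TaoAn97} use to prove finite convergence
of DCA for polyhedral DC programs. Their argument does not apply directly
here, because the quadratic regularization in iBDCA produces infinitely
many different subproblems. Pairing a descent estimate with a bound on
the remaining decrease is the scheme of \cite{LuoTseng1993}. Completing
the square is the usual derivation of Polyak's inequality
\cite{Polyak1963} from strong convexity, and our convergence factor is
that of the proximal point method for a strongly convex function
\cite{Rockafellar1976}. Our contribution is the comparison with later
iterates, which connects these ideas and replaces the local analysis.

Section~\ref{sec2} lists the textbook facts that we use.
Section~\ref{sec3} describes the model and its DC structure.
Section~\ref{sec4} states the algorithm and proves the theorem, and
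Section~\ref{sec5} contains closing comments. No lemma of
\cite{Nguyen2026} is assumed.

\section{Preliminaries}
\label{sec2}

This section fixes the notation and collects three facts of convex
analysis; see \cite[Sections~19, 23, 24 and 27]{Rockafellar1970}. Norms
are Euclidean. For a convex function \(g:\mathbb R^d\to\mathbb R\) and a
nonempty closed convex set \(C\subseteq\mathbb R^d\), we write
\(\partial g\) for the convex subdifferential, \(N_C\) for the normal
cone, and \(\Pi_C\) for the projection. The function \(g\) is continuous
and \(\Pi_C\) is nonexpansive.

\begin{itemize}
\item[(F1)] A point \(y\in C\) minimizes \(g\) over \(C\) if and only if
\(0\in\partial g(y)+N_C(y)\). The mappings \(\partial g\) and
\(\partial g+N_C\) have closed graphs.

\item[(F2)] If \(m\geq0\), the function \(g-m\|\cdot\|^2\) is convex,
\(y\in C\), and \(v\in\partial g(y)+N_C(y)\), then
\[
g(z)\geq g(y)+\langle v,z-y\rangle+m\|z-y\|^2,\quad z\in C.
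\]

\item[(F3)] If \(g(x)=\max_{s\in P}\langle s,x\rangle\) for a nonempty
polytope \(P\), then \(\partial g(x)\) is the face of \(P\) on which the
maximum is attained. In particular, there are only finitely many distinct
sets \(\partial g(x)\).
\end{itemize}

For finite convex functions \(G\) and \(H\), we say that \(\bar x\in C\)
is \emph{critical} for the minimization of \(G-H\) over \(C\) when
\(\partial H(\bar x)\) meets \(\partial G(\bar x)+N_C(\bar x)\).

Let a loss \(L\) take the values \(L_1,\ldots,L_S\) with probabilities
\(p_1,\ldots,p_S\), and let \(\beta\in(0,1)\). Then
\(\operatorname{VaR}_\beta(L):=\inf\{u:\mathbb P(L\leq u)\geq\beta\}\),
and CVaR has the two standard expressions \cite{RU2002,SDR2009}
\begin{equation}
\label{eq:cvar}
\operatorname{CVaR}_\beta(L)
=\frac1{1-\beta}\int_\beta^1\operatorname{VaR}_r(L)\,dr
=\max_{\pi\in Q_\beta}\sum_{j=1}^S\pi_jL_j,
\end{equation}
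where
\(Q_\beta:=\{\pi\in\mathbb R^S:\sum_j\pi_j=1,\;
0\leq\pi_j\leq p_j/(1-\beta)\}\).

\section{Portfolio Problem and DC Reformulation}
\label{sec3}

We now recall the model of \cite{Nguyen2026} and isolate the two
properties of it that the convergence proof uses.

There are \(n\) assets and \(T\) periods. A plan
\(x=(x^1,\ldots,x^T)\) lies in the product
\(\mathcal X\subset\mathbb R^{nT}\) of \(T\) unit simplices, which is
compact and convex. The return \(\xi^t\) in period \(t\) has finitely
many scenarios \(\xi^t_j\), with probabilities \(p^t_j\) and mean
\(\mu^t\). Given an initial holding \(w_{\mathrm{prev}}\), costs
\(c_i\geq0\), and weights \(\lambda_1,\lambda_2>0\), the objective is
\[
f(x):=-\sum_{t=1}^T(\mu^t)^\top x^t
+\lambda_1\sum_{i=1}^nc_i\Bigl(|x_i^1-(w_{\mathrm{prev}})_i|
+\sum_{t=2}^T|x_i^t-x_i^{t-1}|\Bigr)
+\lambda_2\|x\|^2.
\]
For a level \(\alpha\in(0,1)\), a threshold \(\tau\in\mathbb R\), and a
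penalty parameter \(\rho>0\), the penalized problem is
\begin{equation}
\label{DCP}
\min_{x\in\mathcal X}\;\Phi_\rho(x):=f(x)+\rho\sum_{t=1}^T
\bigl(\operatorname{VaR}_\alpha(-(\xi^t)^\top x^t)-\tau\bigr)_+.
\end{equation}

Put \(\psi_{\beta,t}(z):=\operatorname{CVaR}_\beta(-(\xi^t)^\top z)\).
Take \(\gamma\in(0,\alpha)\) so small that no sum \(\sum_{j\in J}p_j^t\)
lies in \([\alpha-\gamma,\alpha)\), and let
\(A_\gamma:=(1-\alpha+\gamma)/\gamma\) and
\(B_\gamma:=(1-\alpha)/\gamma\). Then
\(\operatorname{VaR}_r(-(\xi^t)^\top z)\) is constant for
\(r\in[\alpha-\gamma,\alpha]\), and by the integral in~\eqref{eq:cvar}
its value is
\(A_\gamma\psi_{\alpha-\gamma,t}(z)-B_\gamma\psi_{\alpha,t}(z)\). Hence
\(\Phi_\rho=G_\rho-H_\rho\), where
\begin{align*}
G_\rho(x)&:=f(x)+\rho\sum_{t=1}^T
\max\bigl\{A_\gamma\psi_{\alpha-\gamma,t}(x^t)-\tau,\;
B_\gamma\psi_{\alpha,t}(x^t)\bigr\},\\
H_\rho(x)&:=\rho B_\gamma\sum_{t=1}^T\psi_{\alpha,t}(x^t).
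\end{align*}
Criticality for Problem~\eqref{DCP} refers to this decomposition.

\begin{lemma}
\label{lem:structure}
The functions \(G_\rho-\lambda_2\|\cdot\|^2\) and \(H_\rho\) are finite
and convex. Moreover, there are only finitely many distinct sets
\(\partial H_\rho(x)\), and they are nonempty faces of one polytope
\(P\).
\end{lemma}

\begin{proof}
By~\eqref{eq:cvar}, each \(\psi_{\beta,t}\) is a maximum of finitely many
linear functions, one for each vertex of \(Q_\beta\). This gives the
convexity. It also shows that \(H_\rho\) is a maximum of finitely many
linear functions, so (F3) applies with \(P\) the convex hull of their
gradients.
\end{proof}

\section{Projected Inertial BDCA and Convergence Analysis}
\label{sec4}

We first state the method and read off its elementary properties. We then
prove one inequality and deduce the convergence theorem from it. From now
on, superscripts count iterations.

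\subsection{Projected Inertial BDCA}

Algorithm~\ref{alg} is \cite[Algorithm~1]{Nguyen2026}, with the step
sizes renamed \(\ell_k\). There, the subproblem objective is written as
\(G_\rho(x)+\frac\nu2\|x\|^2-\langle s^k+\nu w^k,x\rangle\), which
differs from ours by a constant, and \(s^k\) is computed by a scenario
formula. We allow any subgradient.

\begin{algorithm}[H]
\caption{Projected inertial BDCA \cite{Nguyen2026}}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} \(x^{-1}=x^0\in\mathcal X\), \(\theta\in[0,1)\),
\(\nu>0\), \(\sigma\in(0,\lambda_2+\nu)\), \(\eta\in(0,1)\),
\(\bar\ell>1\), \(\varepsilon_{\mathrm{tol}}\geq0\).
\For{\(k=0,1,2,\ldots\)}
\State \(w^k\gets\Pi_{\mathcal X}\bigl(x^k+\theta(x^k-x^{k-1})\bigr)\).
\State If \(\Phi_\rho(w^k)>\Phi_\rho(x^k)\), then \(w^k\gets x^k\).
\Comment{safeguard}
\State Choose \(s^k\in\partial H_\rho(w^k)\).
\State \(y^k\gets\operatorname*{arg\,min}_{x\in\mathcal X}
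\bigl\{G_\rho(x)-\langle s^k,x\rangle+\frac\nu2\|x-w^k\|^2\bigr\}\) and
\(d^k\gets y^k-w^k\).
\State If \(\|d^k\|\leq\varepsilon_{\mathrm{tol}}\max\{1,\|w^k\|\}\),
then \textbf{return} \(w^k\).
\State \(\ell_k\gets\max\{\ell\in[1,\bar\ell]:
w^k+\ell d^k\in\mathcal X\}\).
\While{\(\ell_k>1\) and \(\Phi_\rho(w^k+\ell_kd^k)>
\min\{\Phi_\rho(y^k),\Phi_\rho(w^k)-\sigma\ell_k^2\|d^k\|^2\}\)}
\State \(\ell_k\gets\max\{1,\eta\ell_k\}\).
\EndWhile
\State \(x^{k+1}\gets w^k+\ell_kd^k\).
\EndFor
\end{algorithmic}
\end{algorithm}

Every step is well defined. The subproblem is strongly convex, the step
size \(1\) is feasible, the inner loop ends because \(\eta<1\), and
\(x^{k+1}\in\mathcal X\) by convexity. By (F1),
\begin{equation}
\label{eq:opt}
s^k-\nu d^k\in\partial G_\rho(y^k)+N_{\mathcal X}(y^k).
\end{equation}
The inner loop ends either at \(y^k\) or at a point whose value is at
most \(\Phi_\rho(y^k)\). Together with the safeguard, this gives
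\begin{equation}
\label{eq:order}
\Phi_\rho(w^{k+1})\leq\Phi_\rho(x^{k+1})\leq\Phi_\rho(y^k).
\end{equation}
Since \(\Pi_{\mathcal X}\) is nonexpansive and fixes \(x^k\), both
possible values of \(w^k\) lie within \(\theta\|x^k-x^{k-1}\|\) of
\(x^k\). Therefore,
\begin{equation}
\label{eq:step}
\|x^{k+1}-x^k\|\leq\theta\|x^k-x^{k-1}\|+\bar\ell\,\|d^k\|.
\end{equation}

\subsection{Convergence Analysis}

For \(z=w^k\), the next lemma is the usual descent estimate of DCA. We
shall also use it at other points where \(s^k\) is a subgradient.

\begin{lemma}
\label{lem:key}
If \(z\in\mathcal X\) and \(s^k\in\partial H_\rho(z)\), then
\[
\Phi_\rho(y^k)-\Phi_\rho(z)
\leq\nu\langle d^k,z-y^k\rangle-\lambda_2\|z-y^k\|^2
\leq\frac{\nu^2}{4\lambda_2}\|d^k\|^2.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:opt}, (F2), and the hypothesis on \(z\),
\begin{align*}
G_\rho(z)&\geq G_\rho(y^k)+\langle s^k-\nu d^k,z-y^k\rangle
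+\lambda_2\|z-y^k\|^2,\\
H_\rho(y^k)&\geq H_\rho(z)-\langle s^k,z-y^k\rangle.
\end{align*}
Adding these gives the first inequality. Completing the square gives the
second.
\end{proof}

We can now prove the main result. Set
\[
q:=\frac{\nu}{\nu+2\lambda_2}\in(0,1).
\]

\begin{theorem}
\label{thm:main}
If Algorithm~\ref{alg} stops with \(d^k=0\), then its output is critical
for Problem~\eqref{DCP}. If it does not stop, then
\[
\sum_{k=0}^\infty\|x^{k+1}-x^k\|<+\infty,
\]
and \(\{x^k\}\) converges to a critical point \(\bar x\) of
Problem~\eqref{DCP}. Moreover, for every
\(\omega\in(\max\{\theta,q\},1)\) there is \(C>0\) such that
\[
\|x^k-\bar x\|\leq C\omega^k,\quad k\geq0.
\]
\end{theorem}

\begin{proof}
If \(d^k=0\), then \(y^k=w^k\), and this point is critical
by~\eqref{eq:opt} and \(s^k\in\partial H_\rho(w^k)\). Suppose now that
the algorithm does not stop.

\medskip
\noindent\emph{Objective values.}
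Lemma~\ref{lem:key} with \(z=w^k\), combined with~\eqref{eq:order}, gives
\begin{equation}
\label{eq:descent}
(\lambda_2+\nu)\|d^k\|^2\leq\Phi_\rho(w^k)-\Phi_\rho(w^{k+1}).
\end{equation}
As \(\Phi_\rho\) is bounded on \(\mathcal X\), the values
\(\Phi_\rho(w^k)\) decrease to a finite limit \(F_*\). Put
\(\Delta_k:=\Phi_\rho(w^k)-F_*\geq0\).

By Lemma~\ref{lem:structure}, the sequence of sets
\(\partial H_\rho(w^k)\) has finitely many distinct terms. Choose \(K\)
so large that every set occurring at an index \(k\geq K\) occurs
infinitely often. Fix \(k\geq K\). Then \(s^k\in\partial H_\rho(w^j)\)
for infinitely many \(j\). For each such \(j\),
inequality~\eqref{eq:order} and Lemma~\ref{lem:key} with \(z=w^j\) give
\[
\Delta_{k+1}-\Delta_j\leq\Phi_\rho(y^k)-\Phi_\rho(w^j)
\leq\frac{\nu^2}{4\lambda_2}\|d^k\|^2.
\]
Letting \(j\to\infty\) along these indices and using~\eqref{eq:descent},
we obtain
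\[
4\lambda_2(\lambda_2+\nu)\Delta_{k+1}\leq\nu^2(\Delta_k-\Delta_{k+1}),
\quad\text{that is,}\quad
\Delta_{k+1}\leq q^2\Delta_k.
\]
This holds for all \(k\geq K\), and
\((\lambda_2+\nu)\|d^k\|^2\leq\Delta_k\) by~\eqref{eq:descent}. Hence
there is \(D>0\) with
\begin{equation}
\label{eq:d}
\|d^k\|\leq Dq^k,\quad k\geq0.
\end{equation}

\medskip
\noindent\emph{Iterates.}
Let \(M:=\bar\ell D/(\omega-\theta)\). We claim that
\(\|x^k-x^{k-1}\|\leq M\omega^k\) for all \(k\geq0\). This is clear for
\(k=0\). If it holds for \(k\), then~\eqref{eq:step} and~\eqref{eq:d}
give
\[
\|x^{k+1}-x^k\|\leq(\theta M+\bar\ell D)\omega^k=M\omega^{k+1}.
\]
Summing the geometric series shows that \(\{x^k\}\) has finite length,
that it converges to some \(\bar x\in\mathcal X\), and that
\(\|x^k-\bar x\|\leq M\omega^{k+1}/(1-\omega)\).

\medskip
\noindent\emph{Criticality.}
Since \(d^k\to0\), both \(w^k=x^{k+1}-\ell_kd^k\) and \(y^k=w^k+d^k\)
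tend to \(\bar x\). The sequence \(\{s^k\}\subset P\) has an accumulation
point \(\bar s\). By (F1), we may pass to the limit along a subsequence
in \(s^k\in\partial H_\rho(w^k)\) and in~\eqref{eq:opt}. Thus \(\bar s\)
belongs to both \(\partial H_\rho(\bar x)\) and
\(\partial G_\rho(\bar x)+N_{\mathcal X}(\bar x)\).
\end{proof}

\begin{remark}
Theorem~4.2 of \cite{Nguyen2026} assumes in addition that, at some
accumulation point, the maximizer in~\eqref{eq:cvar} with
\(\beta=\alpha\) is unique in every period. It concludes that the
sequence has finite length and converges to that point, that the point is
critical, and that the rate is \(R\)-linear with an unspecified factor.
A convergent sequence has only one accumulation point, so
Theorem~\ref{thm:main} contains this result for all admissible
parameters.
\end{remark}

We end with a refinement, not needed above, which removes the inertial
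parameter from the rate.

\begin{proposition}
\label{prop:sharp}
If Algorithm~\ref{alg} does not stop, then \(\|x^k-\bar x\|=O(q^k)\).
For any given \(\lambda_2,\nu>0\), no smaller factor is valid for all
instances and all choices of the remaining parameters.
\end{proposition}

\begin{proof}
Let \(k\geq K\). Since \(s^k\in\partial H_\rho(w^j)\) for infinitely many
\(j\), (F1) gives \(s^k\in\partial H_\rho(\bar x)\). Also,
\(\Phi_\rho(\bar x)=F_*\leq\Phi_\rho(y^k)\) by continuity
and~\eqref{eq:order}. The first inequality of Lemma~\ref{lem:key} with
\(z=\bar x\) therefore yields \(\lambda_2\|y^k-\bar x\|\leq\nu\|d^k\|\).
As \(x^{k+1}=y^k+(\ell_k-1)d^k\), we get
\[
\|x^{k+1}-\bar x\|\leq(\bar\ell-1+\nu/\lambda_2)\|d^k\|,
\]
and~\eqref{eq:d} proves the first assertion.

For the second, take \(n=2\) and \(T=1\), and let all returns, all
\(c_i\), and \(\tau\) be zero. Then \(H_\rho=0\), and on \(\mathcal X\)
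we have \(G_\rho(x)=\lambda_2\|x-\bar x\|^2+\lambda_2/2\) with
\(\bar x=(\frac12,\frac12)\). Choose
\(\theta=\varepsilon_{\mathrm{tol}}=0\), \(\bar\ell=2/(1-q)\),
\(\eta=1/\bar\ell\), and \(x^0\neq\bar x\). If \(x^k\neq\bar x\), then
\(w^k=x^k\) and \(y^k-\bar x=q(x^k-\bar x)\). The first trial point is
\(2\bar x-x^k\in\mathcal X\). Its value is
\(\Phi_\rho(x^k)>\Phi_\rho(y^k)\), so it is rejected and \(\ell_k=1\).
Hence \(x^k-\bar x=q^k(x^0-\bar x)\) for all \(k\).
\end{proof}

\section{Conclusion}
\label{sec5}

We derived the convergence theorem for the projected inertial BDCA from a
single inequality, applied at the current iterate and at later iterates
with the same subdifferential. The argument needs no assumption on ties
and gives the sharp factor \(\nu/(\nu+2\lambda_2)\). For the values
\(\lambda_2=\nu=0.002\) used in the experiments of \cite{Nguyen2026},
this factor is \(1/3\).

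The rate is asymptotic, since we do not bound the index \(K\) or the
constant \(C\). The proof also relies on \(\lambda_2>0\). This is a
standing hypothesis of \cite{Nguyen2026}, but it excludes the piecewise
linear model of \cite{TVZ}.

\end{document}
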